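\documentclass[onecolumn,pre,a4paper]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Level spacings of empirical covariance matrices for independent samples\\ with bounded entropy per coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the empirical covariance matrix of $T$ independent real samples of dimension $N$, with $T$ comparable to $N$. We prove that the ratios of its level spacings, averaged over any macroscopic part of the spectrum, follow the law of the Gaussian orthogonal ensemble. We make two assumptions: the squared length of a sample divided by $N$ has a bounded logarithmic moment, and the differential entropy per coordinate is bounded from below. Otherwise the dependence between coordinates is arbitrary and the probability density need not be smooth. The entropy bound cannot be relaxed to $-c\log N$ for any $c>0$. As examples we treat multivariate Student distributions, copulas with power-law marginals, and uniform distributions on arbitrary subsets of the cube of at least exponentially small volume.
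\end{abstract}
\maketitle

\section{Introduction}

Random matrix theory makes two kinds of predictions about large data sets. One concerns the eigenvalue density. The other concerns the spacings between neighbouring eigenvalues. In applications the distribution of the data is unknown, so it matters which predictions survive when that distribution is changed.

The setting is the following. A system of $N$ random variables is sampled $T$ times. The samples $x_1,\dots,x_T\in\R^N$ are the columns of a matrix $X$, and the empirical covariance matrix is $H/T$, where $H=XX^\top$. We put $n=\min(N,T)$. We denote the nonzero eigenvalues of $H$ by $\lambda_1<\dots<\lambda_n$ and their spacings by $\Delta_i=\lambda_{i+1}-\lambda_i$.

For independent identically distributed entries of finite variance, the eigenvalue density is given by the Marchenko--Pastur law \cite{mp}. Burda, G\"orlich and Wac\l{}aw \cite{bgw} showed how fragile this law is. In their Student ensemble the entries can be uncorrelated, and yet the mean eigenvalue density has a power-law tail. A similar tail appears for independent Student columns \cite{bbp}. The spacings seem to be much more robust. For stock returns, which have heavy tails and strong nonlinear dependence, they agree with those of the Gaussian orthogonal ensemble (GOE) \cite{pea}.

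Existing proofs of such universality rely on a specific structure of the matrix. For covariance matrices with independent entries it was established in \cite{bap,tv,esyy,py}. For Wigner matrices $2+\epsilon$ moments suffice \cite{agg}. Independence has been weakened to a decay of correlations, together with moment bounds and a lower bound on the covariance \cite{eks}. Polynomials of Wigner matrices were treated recently \cite{poly}. There are also general characterizations of the limiting process, by loop equations \cite{bh} and by Gibbs equations \cite{ass}; to use them one has to verify those equations for the model at hand.

Here we show that no structure is needed inside a sample. Let the columns be independent, with densities $p_t$ and entropies $h(x_t)=-\int p_t\log p_t$. Assume that for a constant $K$
\begin{equation}\label{hyp}
\frac1K\le\frac NT\le K,\qquad
\frac1T\sum_t\E\log\Big(1+\frac{|x_t|^2}{N}\Big)\le K,\qquad
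\frac1{NT}\sum_t h(x_t)\ge -K .
\end{equation}
The second condition fixes the units and allows infinite variance. The third says that, in these units, a sample fills a volume which is not smaller than exponential in $N$. We call such a sequence of ensembles \emph{admissible}.

The eigenvalue density of an admissible ensemble is unknown and need not converge. We therefore use ratios of spacings, which require no unfolding \cite{oh}. Take the circular orthogonal ensemble, scaled to unit mean spacing, and read its spacings starting from a uniformly chosen point. As the size grows they converge in law to a stationary sequence $\gamma_1,\gamma_2,\dots$, the bulk spacing sequence of the GOE \cite{mehta}. For a function $F$ on $(0,\infty)^m$ we write
\[
F_i=F\Big(\frac{\Delta_{i+1}}{\Delta_i},\dots,\frac{\Delta_{i+m}}{\Delta_i}\Big),\qquad
\langle F\rangle=\E F\Big(\frac{\gamma_2}{\gamma_1},\dots,\frac{\gamma_{m+1}}{\gamma_1}\Big).
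\]

\begin{theorem}
Let $X$ have independent real columns satisfying \eqref{hyp}. For every fixed $m$ and every bounded continuous $F$,
\begin{equation}\label{main}
\lim_{N\to\infty}\ \E\max_{j<n-m}\Big|\frac1n\sum_{i\le j}\big(F_i-\langle F\rangle\big)\Big|=0 .
\end{equation}
\end{theorem}

Thus a single realization shows GOE spacings in every part of the spectrum that contains a positive fraction of the eigenvalues. The theorem does not describe a prescribed spacing or the extreme eigenvalues, and it does not cover discrete distributions.

The method of \cite{bgw} reduces a radial ensemble to a Gaussian one by integrating first over angular variables. We give both steps a wider meaning. Every admissible ensemble turns out to have the same local statistics as a mixture of Gaussian ensembles. For this mixture we treat all singular vectors as angular variables and the singular values as radial ones. The angular integration gives an inequality for the forces acting on the singular values, and this inequality determines the spacings.

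Several ingredients come from earlier work. The decomposition of a measure by a noisy observation is that of \cite{eldan,em}. The replacement of one column at a time is the Lindeberg method, in the form developed in \cite{tv,eyy}. Our delocalization estimate combines the Schur complement argument of \cite{esy} with a bound on random marginals in the spirit of \cite{dpp}. Dyson Brownian motions with common noise were used in \cite{beyy,ly}, and the monotonicity of their gaps is known \cite{agz,al}. We combine it with Liggett's idea of counting discrepancies between coupled conservative systems \cite{lig}.

Section II constructs the Gaussian mixture, and Section III derives delocalization from entropy. Sections IV and V find the spacings of the mixture. Section VI transfers them to the original ensemble and completes the proof. Section VII gives examples and counterexamples. Constants $C$ may depend on $K$ and on fixed test functions. ``Overwhelming probability'' means $1-O(N^{-D})$ for every $D$.

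\section{Gaussian mixtures}

A convenient reference measure is the Student density $p_*(x)\propto(1+|x|^2/N)^{-N}$, whose normalizing constant is $e^{O(N)}$. The relative entropy
\[
D(p_t\|p_*)=-h(x_t)+N\,\E\log(1+|x_t|^2/N)+O(N)
\]
is nonnegative. Every admissible ensemble therefore satisfies
\begin{equation}\label{kl}
\sum_t h(x_t)\le CN^2,\qquad \sum_tD(p_t\|p_*)\le CN^2 .
\end{equation}

Let $2\le B\le N$. Call a value $x$ of column $t$ \emph{regular} if $|x|^2\le BN$ and $p_t(x)\le B^N$. Let $\mu_t$ be the law of $x_t$ restricted to regular values, without normalization. The positive part of $\log(p_t/p_*)(x_t)$ has mean at most $D(p_t\|p_*)+1$, so Markov's inequality gives
\begin{equation}\label{irr}
\E\,\#\{t: x_t\text{ is not regular}\}\le CN/\log B .
\end{equation}
In any dimension $j$, a ball of radius $\rho\sqrt N$ has volume at most $\rho^je^{\pi N}$. Hence for every subspace $V$ and every $\rho\le1$,
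\begin{equation}\label{vol}
\mu_t\{x:\dist(x,V)\le\rho\sqrt N\}\le B^{CN}\rho^{\,N-\dim V}.
\end{equation}

We now define three auxiliary ensembles. Fix
\[
a=1/200,\qquad \sigma^2=N^{-1+a}.
\]
The first ensemble $Y$ has columns $y_t=x_t+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. Regularity of $y_t$ will always refer to its own density and to $B=\log N$. Let $\Gamma_t$ be the covariance matrix of $x_t$ given $y_t$. It is finite and positive definite.

The second ensemble is $\tilde X$. If $y_t$ is regular, we draw $\tilde x_t$ from the Gaussian law with mean $\E[x_t|y_t]$ and covariance $\Gamma_t$. Otherwise we put $\tilde x_t=x_t$. The third ensemble is
\[
Z=\tilde X+\sqrt{\eps/N}\;\Xi,\qquad 0<\eps\le1,
\]
where $\Xi$ is an independent standard Gaussian matrix. Given $Y$ and the columns that were not replaced, $Z$ has independent Gaussian columns. Their inverse covariance matrices are
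\[
P_t=\big(\Gamma_t\1\{y_t\text{ regular}\}+\eps/N\big)^{-1}\le N/\eps .
\]

\begin{lemma}\label{L1}
The ensembles $Y$, $\tilde X$ and $Z$ are admissible, and $\eps\sum_t\E\Tr P_t=o(N^3)$. Both statements hold uniformly in $\eps$.
\end{lemma}

\begin{proof}
In each ensemble the columns are independent and differ from those of $X$ by vectors of mean square $O(N^a)$. So the logarithmic moment stays bounded. Adding independent noise increases entropy, and it remains to consider $\tilde X$. A Gaussian law maximizes entropy at fixed covariance, so $h(\tilde x_t|y_t)\ge h(x_t|y_t)$. Also $\E|y_t-\tilde x_t|^2=N\sigma^2$. Therefore
\[
h(x_t)+h(\sigma\xi_t)=h(x_t,y_t)\le h(\tilde x_t,y_t)\le h(\tilde x_t)+h(y_t-\tilde x_t)\le h(\tilde x_t)+h(\sigma\xi_t).
\]

The same maximum property gives $\E\log\det(\Gamma_t/\sigma^2)\ge 2h(x_t)-2h(y_t)$. By \eqref{hyp}, and by \eqref{kl} applied to $Y$, the sum over $t$ is at least $-CN^2$. Moreover $\E\Tr\Gamma_t\le N\sigma^2$. So the matrices $\Gamma_t$ together have on average at most $CN^2/\log N$ eigenvalues below $\sigma^2N^{-a/2}$. With \eqref{irr} it follows that, on average, all but $o(N^2)$ of the eigenvalues of the matrices $P_t$ are at most $N^{1-a/2}$. The remaining ones are at most $N/\eps$.
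\end{proof}

\section{Singular vectors}

In this section $X$ is any admissible ensemble. Let $u_i$ and $v_i$ be its left and right singular vectors, so that $u_i^\top x_t=\sqrt{\lambda_i}\,v_i(t)$. Fix an integer $8\le k\le N^{0.9}$. For $1\le b\le n/k-2$, let $U_b$ be the $N\times k$ matrix with columns $u_{bk+1},\dots,u_{bk+k}$. The width of this block, including its two neighbours, is $D_b=\lambda_{bk+k+1}-\lambda_{bk}$.

\begin{lemma}\label{L2}
There are random variables $\Lambda_b\ge1$ with $k\sum_b\E\log\Lambda_b\le CN\log B$ such that, for all $b,t$, all $\Lambda\ge1$ and all $1\le L\le N^2$,
\begin{equation}\label{tail}
\P\Big(\Lambda_b\le\Lambda,\ x_t\text{ regular},\ |U_b^\top x_t|^2>LD_b^2/k\Big)\le(10\Lambda/L)^{k/4}.
\end{equation}
\end{lemma}

\begin{proof}
We first measure how often the projection of a sample onto a frame comes close to a line. Take an $N^{-5}$-net of the unit sphere of $\R^k$ with at most $(3N^5)^k$ points. For an orthonormal $k$-frame $U$ put
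\[
R(x;U,\theta)=\frac{\dist(U^\top x,\R\theta)^2}{k},\qquad
I(U)=\max_t\ \max_{\theta\in\text{net}}\int R(x;U,\theta)^{-k/4}\,\mu_t(\dd x).
\]
Let $M=\lfloor N/4\rfloor$. We claim that if $U$ is uniformly distributed in a subspace $V$ of dimension at least $3N/4$, then
\begin{equation}\label{haar}
\E\,I(U)^M\le B^{CkN}.
\end{equation}

It is enough to prove this for fixed $t$ and $\theta$. Then $kR=|U'^\top x|^2$, where $U'$ is a uniform $(k-1)$-frame in $V$. Write the $M$-th power as an integral over replicas $x^1,\dots,x^M$. Realize $U'$ through the polar decomposition $W=U'S$ of a matrix whose $k-1$ columns are standard Gaussian vectors in $V$. Here $S$ is independent of $U'$, and $\|S\|\le3\sqrt N$ with probability at least $1/2$. Consequently
\[
\E\prod_j|U'^\top x^j|^{-k/2}\le2(3\sqrt N)^{Mk/2}\,\E\prod_j|W^\top x^j|^{-k/2}.
\]
Let $d_j$ be the distance from $x^j$ to $V^\perp+\operatorname{span}(x^1,\dots,x^{j-1})$. Given its predecessors, $W^\top x^j$ is Gaussian with covariance $d_j^2$ times the identity. Its norm is at most $\rho d_j\sqrt k$ with probability at most $(C\rho)^{k-1}$. Thus
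\[
\E\prod_jR(x^j;U,\theta)^{-k/4}\le2\prod_j(C\sqrt N/d_j)^{k/2}.
\]
Each $d_j$ is a distance to a subspace of dimension at most $N/2$. We integrate over $x^M,\dots,x^1$ in this order. By \eqref{vol} each integration gives a factor at most $B^{Ck}$. This proves \eqref{haar}.

Give the vectors $u_i$ independent random signs and set $\Lambda_b=\max(1,I(U_b)^{4/k})$. If all columns had the law $p_*$, then $(u_1,\dots,u_n)$ would be a uniform frame. Split the blocks into at most five groups, each with at most $N/4$ vectors. Under the reference law, successive conditioning and \eqref{haar} give $\E\prod_b\Lambda_b^{Mk/4}\le B^{CN^2}$ within each group. Under the true law, the variational inequality for relative entropy and \eqref{kl} now give
\[
\frac{Mk}4\sum_b\E\log\Lambda_b\le CN^2\log B .
\]

To prove \eqref{tail} we use the independence of the columns. Let $H'=H-x_tx_t^\top$, and let $\lambda_1'\le\dots\le\lambda_n'$ be its $n$ largest eigenvalues. Put
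\[
\eta=\lambda'_{bk+k+1}-\lambda'_{bk+1},\qquad z=\lambda'_{bk+1}+\mathrm i\eta,\qquad G=(H-z)^{-1},\qquad G'=(H'-z)^{-1}.
\]
By interlacing, $0<\eta\le D_b$, and $|\lambda_i-z|^2\le2\eta^2$ for all $i$ in the block. Hence $|U_b^\top x|^2\le2\eta^2|Gx|^2$ for every complex vector $x$. The function $Q(x)=\eta^2|G'x|^2$ does not depend on column $t$. We have $Gx_t=G'x_t/(1+x_t^\top G'x_t)$, and the denominator has imaginary part $\eta|G'x_t|^2$. We also have $G'x=G\big(x+(x_t^\top G'x)x_t\big)$. These two identities give, for real $x$,
\[
|U_b^\top x_t|^2\le\frac{2D_b^2}{Q(x_t)},\qquad
2Q(x)\ge\dist(U_b^\top x,\R\,U_b^\top x_t)^2 .
\]
By the first inequality, the event in \eqref{tail} implies $Q(x_t)<2k/L$. Let $\pi_t=\mu_t\{Q<2k/L\}$. Choose a net point $\theta$ closest to the direction of $U_b^\top x_t$. By the second inequality, every regular $x$ with $Q(x)<2k/L$ has $R(x;U_b,\theta)\le10/L$. So $\Lambda_b\le\Lambda$ implies $\pi_t\le(10\Lambda/L)^{k/4}$. Since $\pi_t$ is a function of the other columns, the probability in \eqref{tail} is at most $\E[\pi_t\1\{\pi_t\le(10\Lambda/L)^{k/4}\}]$.
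\end{proof}

Small blocks give information on the scale of a single spacing.

\begin{lemma}\label{L3}
For each $\delta>0$ there is $L=L(K,\delta)$ such that the following holds for large $N$. The inequalities
\begin{equation}\label{typ}
N/L\le\lambda_i\le LN,\qquad 1/L\le\lambda_{i+16}-\lambda_i\le L
\end{equation}
fail on average for at most $\delta N$ indices $i$. Moreover
\begin{equation}\label{ui}
\E\sum_{i,t}v_i(t)^2\,\1\{Nv_i(t)^2>L\}\le\delta N .
\end{equation}
\end{lemma}

\begin{proof}
Here ``most'' means that the expected fraction of exceptions can be made arbitrarily small by the choice of constants. Take $B$ large and fixed, so that most columns are regular. Removing the other columns is a perturbation of small rank, and it leaves a matrix of trace at most $BNT$. So most $\lambda_i$ are $O(N)$. By telescoping, most differences $\lambda_{i+16}-\lambda_i$ are $O(1)$.

Next fix $\delta'>0$ and select the regular columns in order, stopping at $\lfloor(1-\delta')n\rfloor$ if there are that many. By \eqref{vol} there is $\rho>0$ such that, with overwhelming probability, each is at distance at least $\rho\sqrt N$ from the span of the earlier ones. Their Gram matrix divided by $N$ then has eigenvalues with geometric mean at least $\rho^2$ and arithmetic mean at most $B$. Most of these eigenvalues are therefore bounded below, and so are most $\lambda_i/N$.

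Now take $k=8$. Most blocks satisfy $\Lambda_b\le L_0$, $D_b\le L_0$ and $\lambda_{bk}\ge N/L_0$. Put $\rho_{bt}=8|U_b^\top x_t|^2/D_b^2$ for such blocks and regular columns, and $\rho_{bt}=0$ otherwise. By \eqref{tail}, $\P(\rho_{bt}>L)\le(10L_0/L)^2$ for $L\le N^2$. For such blocks and columns, $Nv_i(t)^2\le\min(N,L_0^3\rho_{bt})$ whenever $i$ is in the block. Their contribution to \eqref{ui} is thus at most $C(L_0)N/L$. Each excluded index $i$ or $t$ contributes at most $1$. This proves \eqref{ui}.

The same tail bound shows that $\sum_t\rho_{bt}=O(N)$ for most $b$. For most $i$, the regular columns carry at least half of the mass of $v_i$. Then $\lambda_i/2\le D_b^2\sum_t\rho_{bt}$, so most $D_b$ are bounded below. Any $17$ consecutive indices away from the ends contain a block together with its neighbours. This gives the remaining inequality in \eqref{typ}.
\end{proof}

A unit interval contains at most $16(L+1)$ eigenvalues satisfying \eqref{typ}. This has two consequences. First, a random union of $o(N)$ unit intervals contains on average $o(N)$ eigenvalues. Second, the number of eigenvalues within a fixed distance of $E$ is uniformly integrable when $E$ is uniform in $[0,CN]$.

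\section{Angular integration}

In this section and the next we consider the mixture $Z$. Its radial variables are $s_i=\sqrt{N\lambda_i}$, with gaps $g_i=s_{i+1}-s_i$. Put $\alpha=|T-N|$. On the cone $0<s_1<\dots<s_n$ their density is proportional to
\begin{equation}\label{dens}
f(s)=q(s)\prod_{i<j}(s_j^2-s_i^2)\prod_is_i^\alpha .
\end{equation}
Here $q$ is the density of $Z$ averaged over left and right rotations. It is smooth and positive.

Consider the unit matrix direction $E_i=(u_iv_{i+1}^\top+u_{i+1}v_i^\top)/\sqrt2$. Adding $\tau E_i$ to the matrix moves $s_{i+1}$ up and $s_i$ down, each by $N\tau^2/(2g_i)+O(\tau^4)$. The second derivative of the averaged density in this direction is therefore $N(\partial_{i+1}q-\partial_iq)/g_i$. A Gaussian density $\varphi$ with inverse covariance $P$ satisfies $\partial_E^2\varphi\ge-\langle E,PE\rangle\varphi$ in every direction $E$. We take $P=\bigoplus_tP_t$ and average this inequality over the mixture and over rotations. The result is
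\begin{equation}\label{force}
\partial_i\log q-\partial_{i+1}\log q\le\kappa_ig_i,\qquad
\kappa_i(s)=\frac1N\E\big[\langle E_i,PE_i\rangle\,\big|\,s\big]\le\frac1\eps .
\end{equation}
So $\kappa_i$ bounds the additional attraction between neighbouring levels.

This attraction is weak. Indeed,
\[
\langle E_i,PE_i\rangle\le\sum_t\Big(v_{i+1}(t)^2\,u_i^\top P_tu_i+v_i(t)^2\,u_{i+1}^\top P_tu_{i+1}\Big).
\]
We sum over $i$ and separate the terms with $Nv(t)^2>L$. By \eqref{ui},
\[
\E\sum_i\kappa_i\le\frac{2L}{N^2}\sum_t\E\Tr P_t+\frac{2\delta N}\eps .
\]
Lemma \ref{L1} now gives $\eps^2\,\E\sum_i\kappa_i^2=o(N)$, uniformly in $\eps$. From now on we fix a sequence $\eps=\eps_N\ge1/\log N$ that tends to zero so slowly that
\begin{equation}\label{kappa}
\E\sum_i\kappa_i^2=o(N).
\end{equation}

The factors $s_i+s_j$ and $s_i^\alpha$ in \eqref{dens} exert the force
\[
b_i=\sum_{j\ne i}\frac1{s_i+s_j}+\frac\alpha{s_i},\qquad b_1\ge\dots\ge b_n\ge0 .
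\]
To bound it we compare $Z$ with $\sqrt{\eps/N}\,\Xi$, following the method of \cite{po}. Their likelihood ratio is a mixture of exponentials of linear functions. Its rotation average is convex and even in each $s_i$, hence nondecreasing in each $s_i$. The density of $s$ for $\sqrt{\eps/N}\,\Xi$ is log-supermodular, because $\partial_i\partial_j\log(s_j^2-s_i^2)\ge0$ and the cone is closed under coordinatewise maxima and minima. Under such a density, nondecreasing functions are nonnegatively correlated \cite{kr}. So $s$ stochastically dominates $\sqrt\eps$ times the singular values $\varsigma_1<\dots<\varsigma_n$ of $\Xi$.

The smallest singular value of an $l\times(l+p)$ standard Gaussian matrix, with $l\ge2$, is below $u(p+1)/(e\sqrt{l+p})$ with probability at most $u^{p+1}$ \cite{hmt}. By interlacing, $\P\big(\varsigma_j\le u(\alpha+j)/(C\sqrt N)\big)\le u^{\alpha+j}$ for $j<n$. Since $b_1\le\sum_{j\ge2}1/s_j+\alpha/s_1$, we obtain
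\begin{equation}\label{edge}
\E\,b_1\le C\sqrt{N/\eps}\,\log N=o(N),\qquad \P(s_1\le N^{-2/3})\to0 .
\end{equation}

Finally we multiply $f$ by $\chi(s_1)=s_1/(s_1+N^{-3/4})$, so that it vanishes on the whole boundary of the cone even when $\alpha=0$. By \eqref{edge} this changes the law by $o(1)$ in total variation, and it at most doubles expectations of nonnegative variables. It adds a force $\chi'/\chi$ on $s_1$, with mean at most $2N^{3/4}$. For the modified density, which we again call $f$, we have shown that
\begin{equation}\label{zeta}
\partial_i\log f=\sum_{j\ne i}\frac1{s_i-s_j}+\zeta_i,\qquad
\zeta_i-\zeta_{i+1}\le\kappa_ig_i+e_i,
\end{equation}
where $e_i\ge0$, $\E\sum_ie_i=o(N)$, and \eqref{kappa} holds.

\section{Radial dynamics and the circular ensemble}

\begin{lemma}\label{L4}
For the ensemble $Z$ and every bounded continuous $F$, $n^{-1}\sum_i\E F_i\to\langle F\rangle$.
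\end{lemma}

\begin{proof}
By \eqref{typ} we may use the gaps $g_i$ in place of $\Delta_i$. We may also assume that $F$ is a Lipschitz function of the logarithms of its arguments.

The local mean spacing is unknown, so we compare $s$ with circular ensembles of many different densities. For $\varrho>0$, let $\omega_1<\dots<\omega_n<\omega_1+n\varrho$, taken modulo translations, have density
\[
f_\varrho\propto\prod_{i<j}\sin\frac{\pi(\omega_j-\omega_i)}{n\varrho}.
\]
In this proof $\gamma_i=\omega_{i+1}-\omega_i$. These gaps have a stationary log-concave law with $\E\gamma_i=\varrho$, so $\E\gamma_i^2\le2\varrho^2$ (compare \cite{john}). In the coordinates $\gamma_1,\dots,\gamma_{n-1}$, the Hessian of $-\log f_\varrho$ is at least $\operatorname{diag}(\gamma_i^{-2})$. The Brascamp--Lieb variance inequality \cite{bl} gives
\begin{equation}\label{poinc}
\operatorname{Var}\psi(\gamma)\le\E\sum_i(\gamma_i\partial_i\psi)^2 .
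\end{equation}

Run the two diffusions
\[
\dd s=\sqrt2\,\dd W+\nabla\log f\,\dd\tau,\qquad \dd\omega=\sqrt2\,\dd W+\nabla\log f_\varrho\,\dd\tau
\]
with the same Brownian motion $W$, starting from the laws $f$ and $f_\varrho$. Both densities are smooth and positive in their domains and vanish at least linearly at the boundary. Logarithmic cutoffs at the boundary and linear cutoffs at infinity therefore approximate the constant $1$ with Dirichlet energy tending to zero. By the recurrence criterion for Dirichlet forms \cite{fot}, both processes exist for all times, avoid the boundary and are stationary.

Put $d_l=\gamma_l-g_l$ and $c_{ij}=1/\big((s_i-s_j)(\omega_i-\omega_j)\big)>0$. The noise cancels in $d$, and
\[
\dot d_k=\sum_l\mathcal M_{kl}d_l+(\zeta_k-\zeta_{k+1})-(\zeta'_k-\zeta'_{k+1}).
\]
Here $\zeta'$ is defined from $f_\varrho$ as $\zeta$ is from $f$. It decreases with the index, because $\cot u-1/u$ decreases on $(-\pi,\pi)$. The matrix is $\mathcal M_{kl}=\mathcal K_{k+1,l}-\mathcal K_{kl}$, where
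\[
\mathcal K_{il}=\sum_{j>l}c_{ij}\quad(i\le l),\qquad \mathcal K_{il}=-\sum_{j\le l}c_{ij}\quad(i>l).
\]
Since $c_{ij}$ decreases as $i$ moves away from $j$, the off-diagonal entries of $\mathcal M$ are nonnegative. Its column sums are $\mathcal K_{nl}-\mathcal K_{1l}\le0$. Using \eqref{zeta}, and $g_k<\gamma_k$ when $d_k>0$, we get for almost all times
\[
\frac{\dd}{\dd\tau}\sum_k(d_k)_+\le-\mathcal D+\sum_k(\kappa_k\gamma_k+e_k),\qquad
\mathcal D=\sum_{k,l:\ d_k\le0<d_l}\mathcal M_{kl}d_l .
\]
The source term has mean $o(N)$, by \eqref{kappa} and the Cauchy--Schwarz inequality. The initial value of $\sum_k(d_k)_+$ has mean at most $n\varrho$. So the average of $\E\mathcal D$ over $0\le\tau\le N$ is $o(N)$. Given finitely many values of $\varrho$, we run all the circular ensembles with the same $W$ and choose a time at which $\E\mathcal D=o(N)$ for each of them. From now on we look only at this time.

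Fix $\delta>0$ and a window of $w$ consecutive gaps. Call the window \emph{mixed} if it contains an index $l$ with $g_l<e^{-\delta}\gamma_l$ and an index $k$ with $g_k\ge\gamma_k$. Choose such a $k$ nearest to $l$, and suppose that $k<l$; the other case is symmetric. Then $s_{l+1}-s_{k+1}\le\omega_{l+1}-\omega_{k+1}$, and so
\[
\mathcal M_{kl}\ge c_{k+1,l+1}-c_{k,l+1}\ge\frac{\gamma_k}{(\omega_{l+1}-\omega_k)^3}.
\]
If all $\gamma_i$ in a mixed window lie in a fixed compact subset of $(0,\infty)$, the window contributes at least a positive constant to $\mathcal D$. Each pair $(k,l)$ belongs to at most $w$ windows, and the variables $\log\gamma_i$ are tight. Hence, for fixed $w$, a uniformly chosen window is mixed with probability $o(1)$.

Take $\varrho_j=\varrho_0e^{-j\delta}$ for $0\le j\le J$, with corresponding gaps $\gamma^j$. By \eqref{typ} we can choose $\varrho_0$ and $J$, independently of $w\ge16$, so that two things hold with probability at least $1-\delta$. The first gap of the window satisfies $g<e^{-\delta}\gamma^0$, and one of its first $16$ gaps satisfies $g\ge\gamma^J$. Suppose also that the window is not mixed for any $j$. Then $g<\gamma^0$ throughout the window. Let $j<J$ be the largest index for which $g<\gamma^j$ throughout. Since the window is not mixed for $j+1$,
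\begin{equation}\label{sand}
e^{-\delta}\gamma_i^{j+1}\le g_i<\gamma_i^j\qquad\text{for all $i$ in the window.}
\end{equation}

By \eqref{poinc}, except with probability $C(J+1)/(\delta^2w)$, the window averages of $\log\gamma_i^j$ and of $F_i(\gamma^j)$ are within $\delta$ of their means for every $j$. Here $F_i$ is averaged over the terms that involve only gaps of the window. Then \eqref{sand} shows that the window average of $|\log g_i-\log\gamma_i^j|$ is at most $4\delta$. The mean of $F_i(\gamma^j)$ does not depend on $i$ or $j$, and it tends to $\langle F\rangle$. So the window average of $F_i(g)$ is within $C\delta$ of $\langle F\rangle$. We let $N\to\infty$, then $w\to\infty$, and then $\delta\to0$.
\end{proof}

\section{Original ensemble and Gaussian mixture}

It remains to return from $Z$ to $X$. We use the unnormalized resolvent trace $\mathfrak m(z)=\Tr(H-z)^{-1}$. Fix points $z_1,\dots,z_\ell$ in the upper half-plane, a weight $\vartheta\in C_c^\infty(0,\infty)$, and a function $\Phi\in C_c^\infty(\R^\ell)$ with $\Phi(0)=0$. Define
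\[
S(X)=\frac1N\int\vartheta(E/N)\,\Phi_E\,\dd E,\qquad
\Phi_E=\Phi\big(\Im\mathfrak m(E+z_1),\dots,\Im\mathfrak m(E+z_\ell)\big).
\]
All energies below are in the support of $\vartheta(\cdot/N)$, so they are of order $N$. We first remove the isotropic noise.

\begin{lemma}\label{L5}
$|\E S(Z)-\E S(\tilde X)|\le C\eps$.
\end{lemma}

\begin{proof}
Add to $\tilde X$ a Brownian matrix, run for the time $\eps/N$. The eigenvalues of $H$ then follow the Wishart diffusion, with noise $2\sqrt{\lambda_i}\,\dd W_i$ and drift $T+\sum_{j\ne i}(\lambda_i+\lambda_j)/(\lambda_i-\lambda_j)$, where the sum includes the zero eigenvalues. By It\^o's formula, $\mathfrak m(z)$ has drift
\[
2z\,\mathfrak m\mathfrak m'+\mathfrak m^2+z\,\mathfrak m''+(N-T+2)\,\mathfrak m'.
\]
On the support of $\Phi$, the sum $\sum_i(1+(\lambda_i-E)^2)^{-1}$ is bounded. At the points $E+z_j$, the quantities $\Im\mathfrak m$, $\mathfrak m'$, $\mathfrak m''$ and the differences of the values of $\mathfrak m$ are therefore bounded, while $|\mathfrak m|\le CN$. The quadratic variation rates are $O(N)$. So the drift of $\Phi_E$ is
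\[
2E\,\Re\mathfrak m(E+z_1)\,\partial_E\Phi_E+O(N).
\]
We integrate the first term by parts in $E$. The derivative of $\vartheta(E/N)E\Re\mathfrak m(E+z_1)$ is $O(N)$ on the support of $\Phi$. Hence $S$ has drift $O(N)$.
\end{proof}

\begin{lemma}\label{L6}
$\E S(X)-\E S(\tilde X)\to0$.
\end{lemma}

\begin{proof}
We replace the columns one at a time and expand each replacement around $y_t$. Given $y_t$, the increments $x_t-y_t=-\sigma\xi_t$ and $\tilde x_t-y_t$ have the same first two moments. For regular $y_t$ the second increment is conditionally Gaussian, and otherwise the two coincide. By Jensen's inequality, for $p\ge2$,
\begin{equation}\label{mom}
\E|\theta^\top(\tilde x_t-y_t)|^p\le C_p\,\E|\theta^\top(x_t-y_t)|^p
\end{equation}
for every vector $\theta$ that depends only on $y_t$ and on the other columns.

Call $X'$ a hybrid if its $t$-th column is a prescribed one of $x_t$, $\tilde x_t$, $y_t$, for each $t$. The columns $w_t$ of $X'-Y$ are independent. By \eqref{mom}, in every $L^p$ we have $|w_t|^2=O(\sigma^2N)$, and $w_t^\top w_{t'}=O(\sigma^2\sqrt N)$ for $t\ne t'$. Since $\|X'-Y\|^4\le\sum_{t,t'}(w_t^\top w_{t'})^2$, each hybrid satisfies, with overwhelming probability,
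\begin{equation}\label{norm}
\|X'-Y\|\le N^{0.26}.
\end{equation}

\emph{Choice of energies.} Call $E$ \emph{good} if the singular vectors of $Y$ satisfy
\[
\sum_{i:\ |\sqrt{\lambda_i(Y)}-\sqrt E|\le N^{0.35}}v_i(t)^2\le N^{-0.05}\qquad\text{for every $t$ with $y_t$ regular.}
\]
The set of good energies depends only on $Y$, so it does not change during the replacements. We claim that the other energies contribute $o(1)$ to $\E S(X)$ and to $\E S(\tilde X)$.

Apply Lemma \ref{L2} to $Y$, with $k=\lfloor N^{0.9}\rfloor$, $\Lambda=N^{0.01}$ and $L=N^{0.02}$. Together with \eqref{typ} it shows that all but an expected fraction $o(1)$ of the blocks satisfy
\[
\lambda_{bk}\ge N^{0.995},\qquad D_b\le kN^{0.01},\qquad |U_b^\top y_t|^2\le N^{0.94}\ \text{ for all regular }y_t .
\]
In such a block $\sum_iv_i(t)^2\le N^{-0.05}$. Call $i$ \emph{deep} if it lies in such a block and $\sqrt{\lambda_i(Y)}$ is at distance more than $2N^{0.35}$ from $\sqrt{\lambda_{bk}(Y)}$ and from $\sqrt{\lambda_{bk+k+1}(Y)}$. Inside any range $[0,CN]$, the excluded neighbourhoods have total length $O(N^{0.95})$. By the remark after Lemma \ref{L3}, on average all but $o(N)$ indices are deep. By \eqref{norm}, a deep eigenvalue of $X$ or of $\tilde X$ is at distance at least $N^{0.8}$ from every energy that is not good. Since $|\Phi_E|\le C\Im\mathfrak m(E+\mathrm i)$, the claim follows.

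We also need a cutoff on the local density. Let
\[
\mathcal T_E=\sum_{1\le2^j\le N}\Im\mathfrak m(E+2^j\mathrm i).
\]
Then $\int\mathcal T_E\,\dd E\le CN\log N$ and $\Tr|H-E-\mathrm i|^{-1}\le C(1+\mathcal T_E)$. Multiply $\Phi_E$ by a smooth function of $\mathcal T_E/N^a$ that equals $1$ on $[0,1]$ and vanishes beyond $2$. Call the product $\Psi_E$. This changes $S$ by $o(1)$. It is now enough to show that each replacement changes $\E\int_{\rm good}\vartheta(E/N)\Psi_E\,\dd E$ by $o(1)$, uniformly in the column.

\emph{One replacement.} Fix $t$, and condition on $Y$ and on the other columns of the current hybrid. We may assume that $y=y_t$ is regular. Let $X'$ be the hybrid with $y$ in column $t$; we may assume that it satisfies \eqref{norm}. Let $G'(z)$ be the resolvent of $H$ with column $t$ removed, where $z$ is any of the $O(\log N)$ points used in $\Psi_E$. One column changes $\mathcal T_E$ by at most $2$. So either $\Psi_E$ vanishes whatever the value of that column, or $\Tr|G'(z)|\le CN^a$. We assume the latter.

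Let $\beta_E$ be the $(t,t)$ entry of $|X'^\top X'-E-\mathrm i|^{-1}$. Its integral over our range of $E$ is $O(\log N)$. For good $E$ we have
\begin{equation}\label{beta}
\beta_E\le CN^{-0.05}.
\end{equation}
To see this, pass to the symmetric block matrices with off-diagonal blocks $X'$ and $Y$. Let $\Pi'$ and $\Pi$ be their spectral projections onto the intervals of radii $N^{0.3}$ and $N^{0.35}$ around $\sqrt E$. By \eqref{norm}, $\|(1-\Pi)\Pi'\|\le2N^{-0.05}$. So $\Pi'$ carries a mass at most $CN^{-0.05}$ of the $t$-th coordinate vector. All other eigenvalues of $X'^\top X'$ are at distance at least $N^{0.8}/C$ from $E$. This proves \eqref{beta}.

Put $d=1+y^\top G'y$. The Schur complement formula gives
\[
|d|^{-1}=|z|\,\big|(X'^\top X'-z)^{-1}_{tt}\big|\le CN\beta_E,\qquad |G'y|^2=\frac{\Im d}{\Im z}\le C|d| .
\]
When column $t$ equals $y+w$, we have
\[
\mathfrak m(z)=\Tr G'-\frac{y^\top G'^2y/d+r_2+r_2'}{1+r_1+r_1'},\qquad
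r_j=\frac{2y^\top G'^jw}{d},\qquad r_j'=\frac{w^\top G'^jw}{d}.
\]
The term $y^\top G'^2y/d$ is bounded. Let $r$ be the maximum of $|r_j|$ and $|r_j'|^{1/2}$ over $j=1,2$ and over the points $z$. Then $\Psi_E$ differs from its Taylor polynomial of degree two in $w$ by $O(r^3\log^3N)$. For $r\le1/4$ this is Taylor's formula. For larger $r$ it holds because $\Psi_E$ is bounded. The polynomial has the same conditional mean for the two increments, so only the remainder matters.

To estimate $r$ we use unconditional moments. Expanding in the eigenbasis of $G'$ shows that $|w^\top G'^jw|/(\sigma^2\Tr|G'|)$ is bounded in every $L^p$, for both increments. For $w=-\sigma\xi_t$ we write
\[
y^\top G'^jw=-\sigma x_t^\top G'^j\xi_t-\sigma^2\xi_t^\top G'^j\xi_t,\qquad |G'x_t|\le|G'y|+\sigma|G'\xi_t| .
\]
Since $\xi_t$ is independent of $x_t$ and of $G'$, the ratio
\[
\frac{|y^\top G'^jw|}{\sigma|G'y|+\sigma^2(1+\Tr|G'|)}
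\]
is bounded in every $L^p$. By \eqref{mom} the same is true for the other increment. On the events we have kept, $\sigma^2(1+\Tr|G'|)/|d|\le CN^{2a}\beta_E\le1$. So on these events $r^2\le N^{3a}\beta_E$, apart from an exceptional event that contributes $O(N^{-D})$ for every $D$. By \eqref{beta}, the integrated remainder is at most
\[
CN^{9a/2}\log^3N\ \E\int_{\rm good}\beta_E^{3/2}\,\dd E+o(1)\le CN^{0.0225-0.025}\log^4N+o(1)=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the Theorem]
By Lemmas \ref{L5} and \ref{L6}, $\E S(X)-\E S(Z)\to0$ for every choice of $S$. Take $\vartheta\ge0$ and draw $E$ with density proportional to $\vartheta(E/N)$. The point processes $\mathcal P_E=\sum_i\delta_{\lambda_i-E}$ have bounded intensity, so they are tight. Every continuous function of $u$ with compact support can be approximated within $\delta/(1+u^2)$ by a finite linear combination of the kernels $\Im(u-z_j)^{-1}$; one takes Riemann sums of its Poisson integral. Hence, along every subsequence, $\mathcal P_E$ has the same limit laws for $X$ and for $Z$.

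We next centre the process at an eigenvalue. Let $\psi$ be a bounded continuous function of configurations, and let $\phi$ be continuous with compact support and integral $1$. Then $\sum_i\phi(\lambda_i-E)\psi(\mathcal P_{\lambda_i})$ is a continuous function of $\mathcal P_E$. It is uniformly integrable by the remark after Lemma \ref{L3}. Integrating over $E$, we find that
\[
\frac1N\,\E\sum_i\vartheta(\lambda_i/N)\,\psi(\mathcal P_{\lambda_i})
\]
has the same limits for both ensembles. By \eqref{typ} the weight can be removed. So the configuration seen from a uniformly chosen eigenvalue has the same limit laws for $X$ and $Z$. By Lemma \ref{L4} and \eqref{typ}, the limiting spacings of $Z$ form a stationary sequence of positive finite numbers. The limiting configuration is thus simple and infinite in both directions. At such configurations the spacing ratios are continuous. Therefore $n^{-1}\sum_i\E F_i\to\langle F\rangle$ holds for $X$ as well.

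Finally, let $F$ be Lipschitz in the logarithms of its arguments, and put
\[
F_i^*=\Big|\frac1w\sum_{j=0}^{w-1}F_{i+j}-\langle F\rangle\Big| .
\]
This is again a bounded continuous function of spacing ratios, and $\langle F^*\rangle\le C/\sqrt w$ by \eqref{poinc}. The maximum in \eqref{main} is at most $n^{-1}\sum_iF_i^*+O(w/n)$. Letting $N\to\infty$ and then $w\to\infty$ proves \eqref{main} for such $F$. General bounded continuous $F$ follow by approximation on compact sets.
\end{proof}

\section{Examples}

We begin with Student data. Let $\mathbf C$ be a covariance matrix with $\Tr\mathbf C\le KN$ and $\log\det\mathbf C\ge-KN$. This allows sectors, and also a market mode with an eigenvalue of order $N$. Take independent columns $x_t=\eta_t\mathbf C^{1/2}\xi_t$, where $\eta_t>0$ is independent of $\xi_t$ and $\E|\log\eta_t|\le K$. Conditioning on $\eta_t$ can only lower the entropy, so \eqref{hyp} holds. This covers the multivariate Student distribution with any index $\nu>0$.

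The radial ensembles of \cite{bgw} also contain a temporal correlation matrix $\mathbf A$. They differ from $\mathbf C^{1/2}\Xi\mathbf A^{1/2}$ by a scalar factor, which does not affect spacing ratios. A rotation on the right makes $\mathbf A$ diagonal and the columns independent. So \eqref{main} holds for every radial profile, provided that $\mathbf C$ and $\mathbf A$ both satisfy the above bounds on the trace and the determinant.

The next examples have no symmetry. In each of them the samples are independent and the second moments of the coordinates are bounded, so only the entropy has to be checked.

\begin{itemize}
\item Let each coordinate have a Student law with a fixed index $\nu>2$, for instance $\nu=3$. Join the coordinates by any copula whose relative entropy with respect to the independent copula is at most $KN$. The entropy of a sample is the sum of the marginal entropies minus this relative entropy, so the theorem applies.
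\item Let a sample be uniform on any measurable subset of $[-1,1]^N$ of volume at least $e^{-KN}$. Its entropy is the logarithm of this volume. The set need not be convex or connected.
\item Let a sample be isotropic and log-concave. Its density is at most $C^N$ by the slicing theorem \cite{kl}, so its entropy is at least $-N\log C$.
\end{itemize}

The theorem holds for every admissible sequence, so the convergence in \eqref{main} is uniform at fixed $K$. It therefore extends to columns that are independent given a hidden variable, provided that the conditional value of $K$ is bounded in probability. An example is the stochastic volatility model $X_{it}=\mu_{it}+\sigma_{it}\xi_{it}$, with standard Gaussian noise independent of $(\mu,\sigma)$. Suppose that $\E(\mu_{it}^2+\sigma_{it}^2)\le K$ and $\E\log\sigma_{it}\ge-K$. Then $(\mu,\sigma)$ may have arbitrary dependence across assets and in time.

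We close with two counterexamples, both with $T=N$. First fix $0<c<1$. Take the direct sum of the diagonal matrix with entries $\sqrt{10N+i}$, $1\le i\le cN$, and a standard Gaussian block of the remaining size. Add $N^{-2}\Xi$. The columns are independent, the second condition in \eqref{hyp} holds, and the entropy per entry is at least $-4c\log N$. With overwhelming probability the top $\lfloor cN\rfloor$ eigenvalues are $10N+i+o(1)$. Their spacing ratios tend to $1$, so \eqref{main} fails.

Second, condition a standard Gaussian matrix on the event that $|\lambda_i-N-i|\le1/N$ for all $i$. On this event the Vandermonde factor in the Wishart density is $\exp(\frac12N^2\log N+O(N^2))$. The normalizing constant is $\exp(-\frac12N^2\log N+O(N^2))$. So the event has probability at least $e^{-CN^2}$. The conditioned matrix has $\Tr H=O(N^2)$ and joint entropy at least $-CN^2$, but all its spacing ratios tend to $1$. Hence the independence of the samples cannot simply be omitted.

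\section{Summary}

We have shown that, for independent real samples with $T$ comparable to $N$, a logarithmic moment bound and a lower bound on the entropy per coordinate imply GOE spacing ratios on every macroscopic part of the spectrum. Heavy tails and dependence between coordinates can change the eigenvalue density completely, but within this class they do not change the spacing ratios. The proof replaces the data by a Gaussian mixture, integrates over the singular vectors, and couples the singular values to circular ensembles. It never requires the eigenvalue density to be known. The conclusion can fail when the entropy per coordinate is $-c\log N$. We have not determined what happens between a constant and this logarithmic scale.

\end{document}
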